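\documentclass[10pt,twoside]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}[1]{(\textbf{A#1})}
\newcommand{\est}{\widehat\theta_{\alpha,n}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Density power divergence for count time series with covariates:\\
a short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
In this article, we give a short proof of the result of Diop and Kengne (2020) that the minimum density
power divergence estimator is strongly consistent and asymptotically normal in a general class of
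integer-valued time series with exogenous covariates. We treat the length of the observed past as an
additional parameter. One elementary lemma then replaces the uniform approximation of the objective
function and the two uniform laws of large numbers of the original proof. One formula for the divergence
gives both the uniqueness of the minimum and a lower bound for the Hessian. No assumption is added, and
the maximum likelihood estimator is included. For a positive tuning parameter, consistency holds with
first moments only, without differentiability and without a decay rate for the memory.

\section{Introduction}

Counts recorded over time, such as numbers of trades or of reported cases of a disease, are often
described by letting their conditional mean depend on the past; see Fokianos {\it et al.} (2009) and Davis
and Liu (2016). A few outliers can distort the maximum likelihood estimator (MLE) in these models. The
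minimum density power divergence estimator (MDPDE) of Basu {\it et al.} (1998) limits their influence
through a tuning parameter $\alpha\geq0$. It was studied by Kang and Lee (2014) for Poisson
autoregressions and by Kim and Lee (2020) for exponential families.

\medskip

Diop and Kengne (2020) extended this theory to general conditional distributions, infinite memory and
exogenous covariates. Their proof, which is the only one we know in this generality, uses four statements
that are uniform in the parameter. The computable objective function is close to a stationary one, the
same holds for its gradient, and uniform strong laws apply to the stationary objective function and to its
Hessian. The invertibility of the limiting Hessian is deduced from a series whose expression and strict
positivity are stated without proof. The case $\alpha=0$ is not written out.

\medskip

In this contribution, we prove their Theorems 2.1 and 2.2 for all $\alpha\geq0$, with three
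simplifications.
\begin{enumerate}
\item[(i)] The computable loss at time $t$ is the loss with memory $k=t-1$. We take infima jointly over
$k$ and the parameter, and apply the scalar ergodic theorem (Lemma \ref{lem1}). The two objective
functions need not be compared uniformly, and for $\alpha>0$ consistency involves no derivative and no
rate.
\item[(ii)] The same lemma shows that the remainder in the linearization of the gradient is negligible.
The Hessian is averaged at the true parameter only, so neither a uniform law nor continuity of the
Hessian is required.
\item[(iii)] The divergence is written in terms of a single likelihood ratio, in one way for all
$\alpha\geq0$ (Lemma \ref{lem2}). This identifies the minimum and, by Fatou's lemma, bounds the Hessian
from below. No series is differentiated twice.
\end{enumerate}
From the original proof we keep the H\"older bounds for the gradient error and for the Hessian, which are
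proved again here, and the final use of the martingale central limit theorem.

\medskip

The ingredients are classical. Infima over small balls are due to Wald (1949). Envelopes over the tail of
a sequence of functions come from the ergodic theorem of Maker (1940) and Breiman (1957); see Algoet
(1994) for a one-sided form. Lemma \ref{lem1} performs these two operations at once. Wald's method has
been applied to observation-driven models by Francq and Zako\"{\i}an (2004) and Douc {\it et al.} (2013,
2015), who first show that the initial values are uniformly negligible, and to scoring rules in
fixed-design regression by B\"ucher {\it et al.} (2025). Lemma \ref{lem2} is the known Bregman form of the
divergence. Linearizing an estimating equation at one point is standard (see van der Vaart (1998),
Chapter 5), and our proof of invertibility uses the idea behind the Cram\'er--Rao inequality.

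\medskip

Section 2 sets out the model, the estimator and the two theorems. Section 3 gives some examples, and
Section 4 contains the proofs.

\section{Model specification and estimation}

\subsection{Model formulation}

Let $Z_t=(Y_t,X_t)$, $t\in\Z$, be a stationary and ergodic process, where
$Y_t\in\N_0=\{0,1,\dots\}$ is a count and $X_t\in\R^{d_x}$ is a vector of covariates. Put
$\F_t=\sigma(Z_s,\,s\leq t)$. For $\theta$ in a compact set $\Theta\subset\R^d$, let
\[
\lambda_t(\theta)=f_\theta(Z_{t-1},Z_{t-2},\dots),
\]
where $f_\theta$ is measurable with values in an interval $\Lambda\subset[0,\infty)$. Given probability
mass functions $g(\cdot|\eta)$ on $\N_0$ and a map $\eta:\Lambda\to\R$, write
$p_\lambda(y)=g(y|\eta(\lambda))$. In the model of Diop and Kengne (2020), the distribution
$p_{\lambda_t(\theta)}$ has mean $\lambda_t(\theta)$, its support does not depend on $\theta$, and
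\begin{equation}\label{model}
Y_t|\F_{t-1}\sim p_{\lambda_t(\theta^*)}\quad\text{for an unknown }\theta^*\in\Theta .
\end{equation}
We use the following notation:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or the operator norm, and $\|\cdot\|_r$ is the $L^r$ norm of a random
variable;
\item $\|f\|_\Gamma=\sup_{\theta\in\Gamma}\|f(\theta)\|$ for $\Gamma\subset\Theta$;
\item $\nabla$ denotes differentiation in $\theta$, and $\dot p_\lambda=\partial p_\lambda/\partial\lambda$.
\end{itemize}

\noindent\textbf{Assumption A}$_i(\Theta)$ ($i=0,1,2$): The map $\theta\mapsto f_\theta(z)$ is of class
$C^i$ for every $z$, $\|\nabla^if_\theta(0)\|_\Theta<\infty$, and for a summable non-negative sequence
$(a^{(i)}_k)$ and all $z,z'$,
\[
\|\nabla^if_\theta(z)-\nabla^if_\theta(z')\|_\Theta\leq\sum_{k\geq1}a^{(i)}_k\|z_k-z'_k\| .
\]
This follows from the assumption of the same name in Diop and Kengne (2020), with
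$a^{(i)}_k=\alpha^{(i)}_{k,Y}+\alpha^{(i)}_{k,X}$ in their notation.

\subsection{Minimum density power divergence estimator}

Fix $\alpha\geq0$ and consider the non-negative loss
\begin{equation}\label{loss}
L(\lambda,y)=\sum_{j\geq0}p_\lambda(j)^{1+\alpha}+(1+\alpha)\int_{p_\lambda(y)}^1v^{\alpha-1}\,dv .
\end{equation}
Up to an additive constant, this is the usual loss
$\sum_jp_\lambda(j)^{1+\alpha}-(1+1/\alpha)p_\lambda(y)^\alpha$ if $\alpha>0$, and $-\log p_\lambda(y)$ if
$\alpha=0$. Define the mean with memory $k\geq0$ and the two losses
\[
\lambda^k_t(\theta)=f_\theta(Z_{t-1},\dots,Z_{t-k},0,0,\dots),\qquad
\ell^k_t(\theta)=L(\lambda^k_t(\theta),Y_t),\qquad \ell_t(\theta)=L(\lambda_t(\theta),Y_t).
\]
From the observations $Z_1,\dots,Z_n$, one can compute $\widehat\lambda_t=\lambda^{t-1}_t$ and
$\widehat\ell_t=\ell^{t-1}_t$. The MDPDE $\est$ is any measurable minimizer over $\Theta$ of
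\[
\widehat H_n(\theta)=\frac1n\sum_{t=1}^n\widehat\ell_t(\theta).
\]

For $\delta\in[0,1]$, set $\lambda_{t,\delta}=\delta\lambda_t+(1-\delta)\widehat\lambda_t$ and
$\eta_{t,\delta}=\delta\eta(\lambda_t)+(1-\delta)\eta(\widehat\lambda_t)$. The conditions below are taken,
with their labels, from Diop and Kengne (2020). We do not need their moment condition \A2, nor their
positive lower bound on $f_\theta$. The bounds are assumed for all $t\geq1$ and
$\delta\in[0,1]$.\footnote{All measures are completed, so that suprema over $\theta$ of Borel functions of
$\theta$, $\delta$ and the trajectory are measurable.}
\begin{enumerate}
\item[\A0:] if $\lambda_1(\theta)=\lambda_1(\theta^*)$ a.s., then $\theta=\theta^*$;
\item[\A1:] $\theta^*$ lies in the interior of $\Theta$;
\item[\A3:] each $g(y|\cdot)$ is of class $C^2$ on $\R$, and $\eta\mapsto g(\cdot|\eta)$ is one-to-one;
\item[\A4:] $\varphi(\eta)=\sum_y|\partial g(y|\eta)/\partial\eta|$ is finite on $\R$, and
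$\big\|\|\varphi(\eta_{t,\delta})\|_\Theta\big\|_2\leq\overline\varphi_t<\infty$;
\item[\A5:] $\psi_t(\eta)=|\partial g(Y_t|\eta)/\partial\eta|/g(Y_t|\eta)$ is well defined on $\R$ (so
$g(Y_t|\eta)>0$), and $\big\|\|\psi_t(\eta_{t,\delta})\|_\Theta\big\|_2\leq\overline\psi_t<\infty$;
\item[\A6:] $\lambda\mapsto\eta(\lambda)$ is one-to-one and Lipschitz, with constant $c_\eta$;
\item[\A7:] the derivative $\eta'$ and the functions
\begin{equation}\label{defh}
h_t(\lambda)=(1+\alpha)\Big[\sum_{y\geq0}p_\lambda(y)^\alpha\dot p_\lambda(y)
-p_\lambda(Y_t)^{\alpha-1}\dot p_\lambda(Y_t)\Big],\qquad m_t(\lambda)=h_t'(\lambda)
\end{equation}
exist, with $\big\|\|h_t(\lambda_t)\|_\Theta^2\big\|_2\leq\overline h<\infty$ and
$\big\|\|m_t(\lambda_{t,\delta})\|_\Theta\big\|_2\leq\overline m<\infty$;
\item[\A8:] if $e\in\R^d$ and $e^T\nabla\lambda_1(\theta^*)=0$ a.s., then $e=0$.
\end{enumerate}

\noindent The first theorem concerns strong consistency.

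\begin{thm}\label{th1}
Assume \A0, \textbf{A}$_0(\Theta)$ and one of the following conditions:
\begin{enumerate}
\item[(a)] $\alpha>0$, $\E\|Z_0\|<\infty$, the map $\lambda\mapsto p_\lambda$ is one-to-one, and
$\lambda\mapsto p_\lambda(y)$ is continuous for each $y$;
\item[(b)] $\alpha=0$, $\E\|Z_0\|^2<\infty$, \A3, \A5 and \A6 hold, and for some $\gamma>1$,
\begin{equation}\label{rate1}
a^{(0)}_k=O(k^{-\gamma})\quad\text{and}\quad\sum_{k\geq1}k^{-\gamma}\,\overline\psi_k<\infty .
\end{equation}
\end{enumerate}
Then $\est\to\theta^*$ almost surely.
\end{thm}

\noindent The second theorem gives the limiting distribution.

\begin{thm}\label{th2}
Let $\alpha\geq0$. Assume \A0, \A1, \A3--\A8, \textbf{A}$_i(\Theta)$ for $i=0,1,2$, $\E\|Z_0\|^4<\infty$
and
\begin{equation}\label{rate2}
a^{(0)}_k+a^{(1)}_k=O(k^{-\gamma})\quad\text{for some }\gamma>3/2 .
\end{equation}
Put $J_\alpha=-\E\,\nabla^2\ell_1(\theta^*)$ and
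$I_\alpha=\E[\nabla\ell_1(\theta^*)\nabla\ell_1(\theta^*)^T]$. Then $J_\alpha$ is invertible and
\[
\sqrt n\,(\est-\theta^*)\ \xrightarrow[n\to\infty]{\mathcal D}\
\mathcal N_d\big(0,\,J_\alpha^{-1}I_\alpha J_\alpha^{-1}\big).
\]
\end{thm}

These statements contain Theorems 2.1 and 2.2 of Diop and Kengne (2020). Indeed, \A3 and \A6 imply the
conditions on $p_\lambda$ in (a). Their first theorem assumes a moment of order greater than $3$ and, for
every $\alpha$, condition (\ref{rate1}) with $\max(\overline\varphi_k,\overline\psi_k)$ in place of
$\overline\psi_k$. Their second theorem assumes a moment of order greater than $4$.

\section{Examples}

The following two examples show what is gained in Theorem \ref{th1}(a). In both, $\alpha>0$, the process
$(Z_t)$ is a stationary, ergodic and integrable solution of (\ref{model}), and \A0 is assumed.

\subsection{Exponential families}

Let $g(y|\eta)=\exp\{\eta y-A(\eta)\}\nu(y)$ be a non-degenerate family with $\eta$ in an open interval,
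and let $\Lambda$ be contained in the range of $A'$. Then $\eta=(A')^{-1}$ is continuous and $p_\lambda$
has mean $\lambda$. Hence \textbf{A}$_0(\Theta)$ is enough for strong consistency, and \A4--\A6 need not
be checked.

\subsection{A linear model with slowly decaying memory}

Let $p_\lambda$ be the Poisson distribution, let $\Theta\subset(0,\infty)^3$, and take
\[
\lambda_t(\theta)=\theta_1+\theta_2\sum_{k\geq1}\frac{Y_{t-k}}{k\log^2(k+1)}+\theta_3\|X_{t-1}\| .
\]
Here \textbf{A}$_0(\Theta)$ holds, so the MDPDE is strongly consistent, although (\ref{rate1}) fails for
every $\gamma>1$.

\section{Proofs of the main results}

Besides elementary integration theory, we use three standard facts.
\begin{itemize}
\item \emph{Birkhoff's theorem.} The averages of a real stationary ergodic sequence with integrable
negative part converge a.s.\ to its mean, which may be $+\infty$.
\item \emph{The martingale central limit theorem} (Billingsley (1961), with the Cram\'er--Wold device).
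If $(\xi_t)$ is a stationary, ergodic, square integrable martingale difference sequence in $\R^d$, then
$n^{-1/2}\sum_{t=1}^n\xi_t$ converges in distribution to $\mathcal N_d(0,\E\,\xi_1\xi_1^T)$.
\item \emph{Kronecker's lemma}, applied to a series with finite expectation. For $\xi_t\geq0$ and
$\beta>0$,
\begin{equation}\label{kron}
\sum_{t\geq1}t^{-\beta}\,\E\xi_t<\infty\quad\Longrightarrow\quad\sum_{t=1}^n\xi_t=o(n^\beta)\ \text{ a.s.}
\end{equation}
\end{itemize}

\subsection{Proof of Theorem \ref{th1}}

In the first lemma, the memory and the parameter vary together.

\begin{lem}\label{lem1}
Let $\theta_0\in\Gamma\subset\R^d$. For $k\geq0$, let $u^k_t(\theta)=U^k(\theta;Z_t,Z_{t-1},\dots)$ be
real random variables, a.s.\ continuous in $\theta\in\Gamma$. Assume that
$\inf_{k,\theta}u^k_1(\theta)\geq-V$ with $V$ integrable, and that $u^k_1(\theta)\to u$ a.s.\ as
$(k,\theta)\to(\infty,\theta_0)$. Then, for every real $c<\E u$, there is a non-random neighbourhood $N$
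of $\theta_0$ in $\Gamma$ such that
\[
\liminf_{n\to\infty}\ \inf_{\theta\in N}\ \frac1n\sum_{t=1}^nu^{t-1}_t(\theta)>c\quad\text{a.s.}
\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem1}}\\
Put $N_j=\{\theta\in\Gamma:\|\theta-\theta_0\|<1/j\}$ and
$w^j_t=\inf\{u^k_t(\theta):k\geq j,\ \theta\in N_j\}$. Since $-V\leq w^j_1\uparrow u$, monotone
convergence provides $j$ with $\E w^j_1>c$. For $t>j$, we have $u^{t-1}_t\geq w^j_t$ on $N_j$, and the
first $j$ terms of the sum are a.s.\ bounded below on $\Gamma$. Birkhoff's theorem for $(w^j_t)_t$ gives
the result with $N=N_j$. \fin

For the second lemma, set
\[
H(\theta)=\E\,\ell_1(\theta)\in[0,\infty],\qquad q=p_{\lambda_1(\theta^*)}(Y_1),\qquad
r(\theta)=p_{\lambda_1(\theta)}(Y_1)/q .
\]
Let $\mathcal S$ be the common support of the distributions $p_{\lambda_1(\theta)}$. By (\ref{model}), for
any $\F_0$-measurable variables $F(y)\geq0$,
\begin{equation}\label{change}
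\E\big[F(Y_1)/q\,\big|\,\F_0\big]=\sum_{y\in\mathcal S}F(y).
\end{equation}

\begin{lem}\label{lem2}
Under the conditions of either theorem, $H(\theta^*)<\infty$ and
\begin{equation}\label{div}
H(\theta)-H(\theta^*)=\E\big[q^\alpha\,b(r(\theta))\big],\quad\text{where}\quad
b(x)=(1+\alpha)\int_1^xv^{\alpha-1}(v-1)\,dv .
\end{equation}
Moreover, $H(\theta)>H(\theta^*)$ for $\theta\neq\theta^*$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem2}}\\
If $\alpha>0$, then $0\leq L\leq2+1/\alpha$. If $\alpha=0$, the inequality $1+\log x\leq x$ gives
$\ell_1(\theta^*)\leq Y_1\log2+2^{-Y_1}/q$, which is integrable by (\ref{change}). Thus
$H(\theta^*)<\infty$. From (\ref{loss}) and (\ref{change}),
\[
\ell_1(\theta)-\ell_1(\theta^*)=\E\big[q^\alpha\big(r(\theta)^{1+\alpha}-1\big)\,\big|\,\F_0\big]
-(1+\alpha)\,q^\alpha\int_1^{r(\theta)}v^{\alpha-1}\,dv ,
\]
where $q^\alpha r(\theta)^{1+\alpha}$ and $q^\alpha$ have mean at most $1$. Taking expectations yields
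(\ref{div}).

The function $b$ is positive except at $1$. So $H(\theta)\leq H(\theta^*)$ forces $r(\theta)=1$ a.s., and
then (\ref{change}) with $F=|p_{\lambda_1(\theta)}-p_{\lambda_1(\theta^*)}|$ gives
$p_{\lambda_1(\theta)}=p_{\lambda_1(\theta^*)}$ a.s. As $\lambda\mapsto p_\lambda$ is one-to-one, \A0
gives $\theta=\theta^*$. \fin

We now prove Theorem \ref{th1} in two steps: ({\bf 1.}) under the conditions of either theorem,
consistency follows from the one-point bound
\begin{equation}\label{upper}
\limsup_{n\to\infty}\widehat H_n(\theta^*)\leq H(\theta^*)\quad\text{a.s.};
\end{equation}
({\bf 2.}) this bound holds under (a) and under (b).

\begin{enumerate}
\item[({\bf 1.})] By Scheff\'e's lemma, $\lambda\mapsto p_\lambda$ is continuous in total variation, and
$x\mapsto x^{1+\alpha}$ is Lipschitz on $[0,1]$. Hence $L(\cdot,Y_1)$ is finite and continuous (when
$\alpha=0$, recall that $p_\lambda(Y_1)>0$ by \A5). By \textbf{A}$_0(\Theta)$,
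\[
\|\lambda^k_1-\lambda_1\|_\Theta\leq\sum_{j>k}a^{(0)}_j\|Z_{1-j}\|\ \xrightarrow[k\to\infty]{a.s.}\ 0,
\]
since the full series has finite mean. Therefore, for every $\theta_0\in\Theta$,
\begin{equation}\label{joint}
\ell^k_1(\theta)\to\ell_1(\theta_0)\quad\text{a.s.\ as }(k,\theta)\to(\infty,\theta_0).
\end{equation}
Fix $\varepsilon>0$. By Lemma \ref{lem2}, we can apply Lemma \ref{lem1} with $u^k_t=\ell^k_t\geq0$ and
$c=H(\theta^*)$ at each point of the compact set
$\Theta_\varepsilon=\{\theta\in\Theta:\|\theta-\theta^*\|\geq\varepsilon\}$. Finitely many of the
resulting neighbourhoods cover $\Theta_\varepsilon$, so
$\liminf_n\inf_{\Theta_\varepsilon}\widehat H_n>H(\theta^*)$ a.s. Together with (\ref{upper}), this shows
that a.s.\ $\est\notin\Theta_\varepsilon$ for all large $n$.

\item[({\bf 2.})] Under (a), the loss is bounded. By (\ref{joint}), Lemma \ref{lem1} applies to
$u^k_t=-\ell^k_t$ at $\theta^*$, and letting $c\uparrow-H(\theta^*)$ gives (\ref{upper}).

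Under (b), integrating the derivative of $\log g(Y_t|\cdot)$ gives
\[
\xi_t:=|\widehat\ell_t(\theta^*)-\ell_t(\theta^*)|
\leq c_\eta\,\|\widehat\lambda_t-\lambda_t\|_\Theta\int_0^1\psi_t(\eta_{t,\delta}(\theta^*))\,d\delta .
\]
The $L^2$ norm of $\|\widehat\lambda_t-\lambda_t\|_\Theta$ is
$O(\sum_{k\geq t}a^{(0)}_k)=O(t^{1-\gamma})$, so $\E\xi_t=O(t^{1-\gamma}\,\overline\psi_t)$ by the
Cauchy--Schwarz inequality. Now (\ref{upper}) follows from (\ref{rate1}), from (\ref{kron}) with
$\beta=1$, and from Birkhoff's theorem for $(\ell_t(\theta^*))$. \fin
\end{enumerate}

\subsection{Proof of Theorem \ref{th2}}

Fix an open ball $B\subset\Theta$ centred at $\theta^*$. The function $h_t$ is the term-by-term derivative
of $L(\cdot,Y_t)$. Let us check that it is the true derivative on the interval $\Lambda_t$ formed by
$\lambda_t(B)$, $\widehat\lambda_t(B)$ and the segment joining $\lambda_t(\theta^*)$ to
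$\widehat\lambda_t(\theta^*)$. By \A6, $\eta$ is Lipschitz and monotone, so
$\int_{\Lambda_t}\sum_y|\dot p_\lambda(y)|\,d\lambda=\int_{\eta(\Lambda_t)}\varphi$. This is a.s.\ finite
by \A4: take $\delta=1$ and $\delta=0$ for the first two pieces, and integrate over $\delta$ for the
third. By Fubini's theorem, we may integrate (\ref{defh}) term by term, so $L(\cdot,Y_t)$ is a primitive
of the continuous function $h_t$ on $\Lambda_t$. Thus, on $B$,
\begin{gather*}
s_t:=\nabla\ell_t=h_t(\lambda_t)\nabla\lambda_t,\qquad
\widehat s_t:=\nabla\widehat\ell_t=h_t(\widehat\lambda_t)\nabla\widehat\lambda_t,\\
\nabla s_t=h_t(\lambda_t)\nabla^2\lambda_t+m_t(\lambda_t)\nabla\lambda_t\nabla\lambda_t^T .
\end{gather*}
By \textbf{A}$_i(\Theta)$ and Minkowski's inequality, $\|\nabla\lambda_t\|_\Theta$,
$\|\nabla\widehat\lambda_t\|_\Theta$ and $\|\nabla^2\lambda_t\|_\Theta$ are bounded in $L^4$. Hence \A7
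and H\"older's inequality give
\begin{equation}\label{dom}
\E\|s_1(\theta^*)\|^2<\infty\quad\text{and}\quad\E\|\nabla s_1\|_B<\infty .
\end{equation}
At $\lambda=\lambda_t(\theta^*)$, the two terms of (\ref{defh}) have the same conditional mean given
$\F_{t-1}$, because $\dot p_\lambda(y)=0$ whenever $p_\lambda(y)=0$. So $(s_t(\theta^*))$ is a martingale
difference sequence, and
\begin{equation}\label{clt}
\sqrt n\,S_n\ \xrightarrow[n\to\infty]{\mathcal D}\ \mathcal N_d(0,I_\alpha),\quad\text{where}\quad
S_n=\frac1n\sum_{t=1}^ns_t(\theta^*).
\end{equation}

Put $K=-J_\alpha$, $v_n=\est-\theta^*$ and
$D_t=|\widehat\ell_t(\theta^*)-\ell_t(\theta^*)|+\|\widehat s_t-s_t\|_B$. We will prove that
\begin{enumerate}
\item[(i)] almost surely, $\sum_{t=1}^nD_t=o(\sqrt n)$ and $v_n\to0$;
\item[(ii)] almost surely, $S_n+Kv_n=o(n^{-1/2}+\|v_n\|)$;
\item[(iii)] $K$ is positive definite.
\end{enumerate}

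\begin{enumerate}
\item[(i)] Let
\[
\Delta_t=\|\widehat\lambda_t-\lambda_t\|_\Theta+\|\nabla\widehat\lambda_t-\nabla\lambda_t\|_\Theta,
\qquad M_t=\int_0^1\|m_t(\lambda_{t,\delta})\|_\Theta\,d\delta .
\]
By Minkowski's inequality, (\ref{rate2}) and \A7, we have $\|\Delta_t\|_4=O(t^{1-\gamma})$ and
$\|M_t\|_2\leq\overline m$. An everywhere differentiable function with integrable derivative is the
integral of that derivative (Rudin (1987), Theorem 7.21). Hence
$|h_t(\lambda)-h_t(\lambda_t(\theta))|\leq M_t\Delta_t$ for all $\lambda$ between $\lambda_t(\theta)$ and
$\widehat\lambda_t(\theta)$, and so
\[
D_t\leq\Delta_t\big(2\|h_t(\lambda_t)\|_\Theta+M_t\Delta_t+M_t\|\nabla\widehat\lambda_t\|_\Theta\big).
\]
By H\"older's inequality, $\E D_t=O(t^{1-\gamma})$. Since $\gamma>3/2$, (\ref{kron}) applies with
$\beta=1/2$ and gives the first claim. With Birkhoff's theorem, this implies (\ref{upper}), so $v_n\to0$
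by step ({\bf 1.}) above.

\item[(ii)] Set $\rho_t(\theta^*)=0$ and, for the other points of $B$,
\[
\rho_t(\theta)=\frac{\|s_t(\theta)-s_t(\theta^*)-\nabla s_t(\theta^*)(\theta-\theta^*)\|}
{\|\theta-\theta^*\|}.
\]
This function is continuous because $s_t$ is differentiable, and $\rho_t\leq2\|\nabla s_t\|_B$ by the
mean value inequality. By (\ref{dom}), Lemma \ref{lem1} applies to $u^k_t=-\rho_t$ at $\theta^*$ with any
$c<0$. Since $\est\to\theta^*$, we get $n^{-1}\sum_{t=1}^n\rho_t(\est)\to0$ a.s.

For large $n$, the minimizer $\est$ lies in $B$, so $\sum_{t=1}^n\widehat s_t(\est)=0$. Therefore,
\[
\|S_n+Kv_n\|\leq\frac1n\sum_{t=1}^nD_t
+\Big(\frac1n\sum_{t=1}^n\rho_t(\est)+\Big\|\frac1n\sum_{t=1}^n\nabla s_t(\theta^*)-K\Big\|\Big)\|v_n\| .
\]
The claim follows from (i) and from Birkhoff's theorem for the entries of $\nabla s_t(\theta^*)$.

\item[(iii)] Let $e$ be a unit vector and $\theta_\varepsilon=\theta^*+\varepsilon e$. By Taylor's
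formula, the quotient
$2\varepsilon^{-2}\{\ell_1(\theta_\varepsilon)-\ell_1(\theta^*)-\varepsilon e^Ts_1(\theta^*)\}$ is bounded
in modulus by $\|\nabla s_1\|_B$ and tends to $e^T\nabla s_1(\theta^*)e$ as $\varepsilon\to0$. Also,
$\E s_1(\theta^*)=0$, and $2b(x)\sim(1+\alpha)(x-1)^2$ as $x\to1$. Dominated convergence, followed by
Fatou's lemma in (\ref{div}), gives
\[
e^TKe=\lim_{\varepsilon\to0}\frac{2\{H(\theta_\varepsilon)-H(\theta^*)\}}{\varepsilon^2}
\geq(1+\alpha)\,\E\big[q^\alpha\,(e^T\nabla r(\theta^*))^2\big].
\]
It remains to exclude that $e^T\nabla r(\theta^*)=0$ a.s. Suppose that this holds. Since
$p_{\lambda_1(\theta)}$ has mean $\lambda_1(\theta)$, (\ref{change}) gives
$\lambda_1(\theta)=\E[Y_1r(\theta)|\F_0]$. From $x-1\geq\log x$, we deduce
\[
\frac{\lambda_1(\theta_\varepsilon)-\lambda_1(\theta^*)}{|\varepsilon|}
\geq\E\Big[\frac{Y_1\log r(\theta_\varepsilon)}{|\varepsilon|}\,\Big|\,\F_0\Big].
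\]
The variable in brackets tends to $0$ a.s. Its modulus is at most
$c_\eta Y_1\|\psi_1(\eta(\lambda_1))\|_\Theta\|\nabla\lambda_1\|_\Theta$, which is integrable by \A5 and
H\"older's inequality. Taking $\varepsilon=\pm1/j$ and $j\to\infty$, we obtain
$\pm e^T\nabla\lambda_1(\theta^*)\geq0$ a.s.\ for both signs. This contradicts \A8, so $e^TKe>0$.
\end{enumerate}

By (ii) and (iii), $v_n=-K^{-1}S_n+o(n^{-1/2}+\|v_n\|)$ a.s. In particular,
$\|v_n\|=O(n^{-1/2}+\|S_n\|)$, and so
\[
\sqrt n\,(\est-\theta^*)=J_\alpha^{-1}\sqrt n\,S_n+o\big(1+\sqrt n\,\|S_n\|\big)\quad\text{a.s.}
\]
Theorem \ref{th2} now follows from (\ref{clt}) and Slutsky's lemma. \fin

\end{document}
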